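\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pimu}{\pi_{\mu}}
\newcommand{\piA}{\pi_{\mathrm{A}}}
\newcommand{\piWA}{\pi_{\mathrm{WA}}}
\newcommand{\dctrl}{d_{\mathrm{ctrl}}^{\cM,T}}

\title{\textbf{On the Population Equivalence of Behavior Cloning and
Imitated World-Action Models: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
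\maketitle

\begin{abstract}
A world-action model acts by generating a future and decoding an action from
it. Yu (2026) showed that, with realizable classes and exact population
training, such a model has the same action distribution as direct behavior
cloning. If the demonstrator acts on the recorded history alone, both
policies also reproduce its trajectory distribution.

We give a shorter, self-contained proof of the full theorem. One application
of $1-u\leq-\log u$ identifies the joint law of history, future, and action.
Behavior cloning is the case of a constant future. The trajectory
distributions then agree because the policies differ only at histories that
the demonstrator almost surely avoids. The proof needs no entropy
decomposition, no equality case of Gibbs' inequality, no separate analysis of
the two world-action components, and no induction on time.
\end{abstract}

% ============================================================
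\section{Introduction}
\label{sec:introduction}
% ============================================================

Many recent robot policies predict a future observation on the way to
choosing an action \cite{tian2025,ye2026}. With $H$ the available history,
$Y$ the future, and $A$ the action, the direct and world-action designs are
\[
    \piA:\ H\longrightarrow A,
    \qquad\qquad
    \piWA:\ H\longrightarrow Y\longrightarrow A.
\]

Does the intermediate future change the policy that imitation selects?
Yu \cite{yu2026} proved that it does not when the model classes contain the
true conditionals and the expected log losses are minimized exactly. This
population action-marginal equivalence \cite[Theorem~4.6]{yu2026} is the main
theorem of that paper, and it sets the baseline against which world-model
planning is compared there.

The original proof determines three learned objects one at a time: the direct
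policy, the future predictor, and the inverse-action predictor. For each, it
splits the risk into a conditional entropy and an expected Kullback--Leibler
(KL) divergence, and uses the fact that the divergence vanishes only at the
truth. It then recombines the last two objects and carries the equality of
policies forward by induction on time.

The conclusion, however, mentions neither world-action component. Both the
loss and the executed policy depend on the components only through their
product, so we work with the product throughout.

\paragraph{Main result.}
We prove the theorem, with all of its conclusions and in its original
generality, from two observations.

\begin{enumerate}[leftmargin=2em]
    \item \textbf{One inequality for both learners.}
    If a density $q$ of $(H,Y,A)$ has no larger expected log loss than the
    true density $p$, then $\int(\sqrt p-\sqrt q)^2\leq0$. Hence the two laws
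    are equal, and so are their action conditionals. Taking $Y$ constant
    covers behavior cloning.

    \item \textbf{One event for all time steps.}
    The demonstrator almost surely stays on histories where the policies
    agree. On that event, their trajectory distributions are defined by the
    same integral.
\end{enumerate}

Both devices are classical and are credited below. Our contribution is to
reduce the theorem to them. The proof verifies each directly and invokes no
lemma of \cite{yu2026}.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and
Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:equivalence}
states the theorem and compares the two arguments.
Section~\ref{sec:conclusion} concludes. The complete proof is
Appendix~\ref{app:proof}.

% ============================================================
\section{Related Work}
\label{sec:related}
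% ============================================================

\subsection{World-action models and inverse dynamics}

The setting and the theorem are due to Yu \cite{yu2026}, whose Appendix~A.3
is the only earlier proof of the complete statement known to us. That paper
also represents a direct policy by a point-mass future, in order to compare
policy classes. We apply the same idea to the training objective.

Sch\"afer et al.\ \cite{schafer2026} earlier wrote the expert policy as the
true inverse-dynamics policy averaged over the true future distribution. They
and Morin et al.\ \cite{morin2026} study when inverse dynamics is more sample
efficient than behavior cloning. Our concern is the exact optimum.

\subsection{Behavior cloning and maximum likelihood}

The square-root inequality that we use is the standard bound of squared
Hellinger distance by KL divergence. Van der Vaart
\cite[Lemma~5.35]{vaart1998} uses it to show that the true distribution
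uniquely maximizes the expected log likelihood.

Foster, Block, and Misra \cite{foster2024} treat log-loss behavior cloning as
maximum likelihood over trajectories and obtain Hellinger guarantees. We
apply the likelihood argument to a single training example instead. This
accommodates future labels, unequal time weights, and, for the equality of
action kernels, demonstrators with private information.

\subsection{Agreement outside an exceptional event}

Two processes that follow the same rules until some event occurs have the
same law outside that event. In cryptography this is the
identical-until-bad principle \cite{bellare2006}. In imitation learning,
Rajaraman et al.\ \cite[proof of Lemma~A.9]{rajaraman2020} use it for
trajectories that remain on states seen in a dataset. We need only the case
in which the exceptional event has probability zero.

% ============================================================
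\section{Framework and Scope}
\label{sec:framework}
% ============================================================

We recall the parts of the framework of \cite{yu2026} that the theorem uses.

\subsection{Environment and trajectories}

Let $\cM=(\cS,\cO,\cA,P,\Omega,\rho_0,T)$ be a partially observed controlled
process with finite horizon $T$ and standard Borel state, observation, and
action spaces. Here $P$ is the transition kernel, $\Omega$ is the observation
kernel, and $\rho_0$ is the joint law of a task context $G$ and the initial
state. The history at time $t$ is $H_t=(G,O_0,A_0,\ldots,A_{t-1},O_t)$, and
the trajectory is $\tau=H_T$. An action chunk is treated as one action.

A policy $\pi$ is a stochastic kernel from histories to actions. Its
trajectory distribution is
\begin{equation}
\begin{split}
    P_{\cM}^{\pi}(C)
    =\int &\one_C(\tau)\,\rho_0(dg,ds_0)\,\Omega(do_0\mid s_0)\\
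    &\times\prod_{t=0}^{T-1}
    \pi(da_t\mid h_t)\,P(ds_{t+1}\mid s_t,a_t)\,
    \Omega(do_{t+1}\mid s_{t+1}).
\end{split}
\label{eq:rollout}
\end{equation}
The control distance between two policies is
\[
    \dctrl(\pi,\pi')
    :=\sup_U\left|\int U\,dP_{\cM}^{\pi}-\int U\,dP_{\cM}^{\pi'}\right|,
\]
where $U$ ranges over measurable $[0,1]$-valued functions of the trajectory.

\subsection{Demonstrations}

At time $t$, a demonstration supplies a history, a future label, and an
action. Write $p_{\mu,t}$ for their joint law and $d_{\mu,t}$ for the law of
the history. A training example $(H,Y,A)$ has law
\begin{equation}
    p_\mu=\sum_{t=0}^{T-1}w_t\,p_{\mu,t},
    \qquad w_t>0,
    \qquad \sum_{t=0}^{T-1}w_t=1.
    \label{eq:mixture}
\end{equation}
We write $\E$ for expectation under $p_\mu$ and $\pimu(\cdot\mid h)$ for the
conditional law of $A$ given $H=h$.

\subsection{The two learners}

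Direct behavior cloning selects $\piA$ from a class $\Pi_{\mathrm A}$.
World-action training selects a future predictor $q_F\in\cF$ and an
inverse-action predictor $q_I\in\cI$. Their population risks are
\[
    \cL_{\mathrm A}(\piA)=\E\bigl[-\log\piA(A\mid H)\bigr],
    \qquad
    \cL_{\mathrm{WA}}(q_F,q_I)
    =\E\bigl[-\log q_F(Y\mid H)-\log q_I(A\mid H,Y)\bigr].
\]

A pair $(q_F,q_I)$ defines a law for the training example,
\begin{equation}
    Q(dh,dy,da):=p_\mu(dh)\,q_F(dy\mid h)\,q_I(da\mid h,y),
    \label{eq:joint}
\end{equation}
and the pair of true conditionals gives $Q=p_\mu$. Let $p$ and $q$ be
densities of $p_\mu$ and $Q$ with respect to a $\sigma$-finite measure $m$.
With fixed reference measures $dy$ and $da$, take $m=p_\mu(dh)\,dy\,da$. Then
$q=q_Fq_I$, and the risk of the pair exceeds that of the true pair by
\begin{equation}
    \E\log(p/q).
    \label{eq:excess}
\end{equation}

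The excess risk \eqref{eq:excess} does not depend on $m$, and $m=p_\mu+Q$ is
always available. If the kernels have no densities for fixed reference
measures, or if the true risk is infinite, minimizing a log loss means
minimizing its excess risk. Otherwise the two notions coincide.
Appendix~\ref{app:infinite} explains why a convention for infinite risks is
needed.

\subsection{Assumptions}

The first assumption collects Assumption~4.5 of \cite{yu2026} and the
standing conditions that it includes.

\begin{assumption}[Ideal observational training]
\label{ass:ideal}
Both learners receive the same history and are trained on $p_\mu$. In
addition:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
    \item \textbf{Realizability.}
    $\pimu\in\Pi_{\mathrm A}$, $p_\mu(Y\mid H)\in\cF$, and
    $p_\mu(A\mid H,Y)\in\cI$.

    \item \textbf{Exact optimization.}
    $\piA^*$ and $(q_F^*,q_I^*)$ are any global minimizers of
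    $\cL_{\mathrm A}$ and $\cL_{\mathrm{WA}}$ over their classes.

    \item \textbf{Distribution-preserving deployment.}
    The world-action controller executes
    \[
        \piWA^*(da\mid h)=\int q_F^*(dy\mid h)\,q_I^*(da\mid h,y).
    \]
\end{enumerate}
\end{assumption}

\begin{assumption}[Behavior sufficiency]
\label{ass:sufficiency}
The demonstrator draws $A_t$ from $\pimu(\cdot\mid H_t)$ and uses no other
information. In particular, $d_{\mu,t}$ is the law of $H_t$ under
$P_{\cM}^{\pimu}$.
\end{assumption}

% ============================================================
\section{Population Equivalence of Direct and World-Action Policies}
\label{sec:equivalence}
% ============================================================

\subsection{Equality of actions and trajectories}

\begin{theorem}[Population equivalence; Yu \cite{yu2026}]
\label{thm:main}
Under Assumption~\ref{ass:ideal},
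\begin{equation}
    \piWA^*(\cdot\mid h)=\piA^*(\cdot\mid h)=\pimu(\cdot\mid h)
    \label{eq:actions}
\end{equation}
for $p_\mu(H)$-almost every $h$, and for $d_{\mu,t}$-almost every $h$ at each
time $t$. If Assumption~\ref{ass:sufficiency} holds as well, then
\begin{equation}
    P_{\cM}^{\piWA^*}=P_{\cM}^{\piA^*}=P_{\cM}^{\pimu}
    \qquad\text{and}\qquad
    \dctrl(\piWA^*,\piA^*)=0.
    \label{eq:trajectories}
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} gives the proof. Its only calculation is that, at an
optimum,
\[
    \int(\sqrt p-\sqrt q)^2\,dm
    =2\,\E\bigl[1-\sqrt{q/p}\,\bigr]
    \leq\E\log(p/q)
    \leq0.
\]
The left-hand side integrates a square over the whole space. There is
therefore no equality case to examine, and mass that $q$ places where $p=0$
needs no separate treatment.

\subsection{Comparison with the original argument}

Table~\ref{tab:comparison} lists the steps that are removed. The excess risk
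\eqref{eq:excess} is itself a KL divergence, but we assume no fact about
divergences. The line above does the work of the original risk decompositions
and also of Gibbs' inequality with its equality case, which the original
proof takes as known.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{
    >{\raggedright\arraybackslash}p{0.2\textwidth}
    >{\raggedright\arraybackslash}X
    >{\raggedright\arraybackslash}X}
\toprule
Step & Proof in \cite[Appendix~A.3]{yu2026} & Present proof\\
\midrule
Risk analysis &
Three conditional entropies and three expected divergences &
One likelihood ratio\\[0.4em]
Identification &
Equality case of Gibbs' inequality for three conditionals &
One square with integral zero\\[0.4em]
World-action policy &
Identify $q_F^*$ and $q_I^*$, multiply, and marginalize &
Marginalize\\[0.4em]
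Direct policy &
Separate calculation &
Constant $Y$\\[0.4em]
Trajectories &
Induction on time &
Restriction to one event of probability one\\
\bottomrule
\end{tabularx}
\end{table}

% ============================================================
\section{Conclusion}
\label{sec:conclusion}
% ============================================================

World-action imitation is maximum likelihood for the law of $(H,Y,A)$, and
behavior cloning is the same problem with $Y$ constant. At a realizable
optimum the fitted law is the true one. Each learned policy can then differ
from $\pimu$ only on a null set of histories, which under behavior
sufficiency is almost surely never entered.

Two limitations should be noted.

\textbf{Size of the simplification.}
The original proof is already short, and both proofs rest on the fact that
log loss is minimized only by the true distribution. The gain is that this
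fact is used once and proved on the spot, and that the intermediate steps in
Table~\ref{tab:comparison} disappear.

\textbf{Exact equivalence only.}
We do not revisit the approximate bound or the interventional separation
results of \cite{yu2026}.

% ============================================================
\appendix
% ============================================================

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\paragraph{Actions.}
Let $Q$ be the law \eqref{eq:joint} of the optimal pair, with $p$, $q$, and
$m$ as above. The true pair is a competitor, so $\E\log(p/q)\leq0$. Both
densities integrate to one, and $p>0$ almost surely under $p_\mu$. The
inequality $1-u\leq-\log u$ at $u=\sqrt{q/p}$, with $-\log0=+\infty$, gives
\[
    \int(\sqrt p-\sqrt q)^2\,dm
    =2-2\int\sqrt{pq}\,dm
    =2\,\E\bigl[1-\sqrt{q/p}\,\bigr]
    \leq\E\log(p/q)
    \leq0.
\]
Hence $Q=p_\mu$. The conditional law of $A$ given $H$ is $\piWA^*$ under $Q$
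and $\pimu$ under $p_\mu$. Conditional laws on the standard Borel space $\cA$
are unique up to a null set, so $\piWA^*=\pimu$ almost everywhere.

This argument holds for any future label. When $Y$ is replaced by a constant,
$q_F$ is trivial, and taking $\cI=\Pi_{\mathrm A}$ turns $\cL_{\mathrm{WA}}$
into $\cL_{\mathrm A}$. So $\piA^*=\pimu$ almost everywhere as well. Thus
\eqref{eq:actions} holds outside a measurable set $N$ of histories with
$\sum_t w_t\,d_{\mu,t}(N)=0$. Since the weights are positive,
$d_{\mu,t}(N)=0$ for every $t$.

\paragraph{Trajectories.}
Let $E=\{\tau:h_t\notin N\text{ for all }t<T\}$. Under
Assumption~\ref{ass:sufficiency}, $P_{\cM}^{\pimu}(E)=1$. For measurable
$C\subseteq E$ we have $\one_C=\one_C\prod_{t<T}\one\{h_t\notin N\}$, so the
policy enters \eqref{eq:rollout} only through the factors
\[
    \one\{h_t\notin N\}\,\pi(da_t\mid h_t).
\]
These are the same for $\piWA^*$, $\piA^*$, and $\pimu$. The three trajectory
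distributions therefore agree on every measurable subset of $E$. In
particular each gives $E$ probability one, so they are equal. Equal
distributions give every utility the same expectation, which completes
\eqref{eq:trajectories}. \qed

% ============================================================
\section{Additional Technical Remarks}
% ============================================================

\subsection{Infinite risks}
\label{app:infinite}

The excess risk \eqref{eq:excess} is always defined, because $\log(p/q)$ is
bounded below by the integrable function $2(1-\sqrt{q/p})$. Raw risks, by
contrast, can tie at infinity. Take one history, actions
$a\in\{2,3,\ldots\}$, and $\pimu(a)\propto1/(a\log^2a)$. Let
$\Pi_{\mathrm A}$ consist of $\pimu$ and the policy obtained by exchanging
the probabilities of actions $2$ and $3$. Both risks are $+\infty$, since
$\sum_a1/(a\log a)$ diverges. If both policies counted as optima,
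\eqref{eq:actions} would be false. The proof in \cite{yu2026} excludes such
ties implicitly when it treats the entropies as constants and minimizes the
KL terms. Our convention makes the same choice explicit.

\subsection{Sampling the future}

Suppose that the controller draws a fresh future at each step and then draws
an action. In \eqref{eq:rollout}, this replaces $\pi(da_t\mid h_t)$ by
$q_F^*(dy_t\mid h_t)\,q_I^*(da_t\mid h_t,y_t)$. The variable $y_t$ occurs
neither in $\tau$ nor in any other factor, and integrating it out leaves
$\piWA^*(da_t\mid h_t)$. Theorem~\ref{thm:main} therefore covers sampling as
well as exact marginalization. This is the flattening observation of
\cite[Theorem~4.4]{yu2026}.

\begin{thebibliography}{9}

\bibitem{bellare2006}
M.~Bellare and P.~Rogaway.
\newblock The security of triple encryption and a framework for code-based
game-playing proofs.
\newblock In \emph{EUROCRYPT}, 2006.

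\bibitem{foster2024}
D.~J. Foster, A.~Block, and D.~Misra.
\newblock Is behavior cloning all you need? Understanding horizon in
imitation learning.
\newblock arXiv:2407.15007, 2024.

\bibitem{morin2026}
S.~Morin, M.~Byeon, A.~Jolicoeur-Martineau, and S.~Lachapelle.
\newblock On the sample efficiency of inverse dynamics models for
semi-supervised imitation learning.
\newblock arXiv:2602.02762, 2026.

\bibitem{rajaraman2020}
N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran.
\newblock Toward the fundamental limits of imitation learning.
\newblock arXiv:2009.05990, 2020.

\bibitem{schafer2026}
L.~Sch\"afer, P.~Choudhury, A.~Lemkhenter, C.~Lovett, et al.
\newblock When does predictive inverse dynamics outperform behavior cloning?
\newblock In \emph{ICML}, 2026. arXiv:2601.21718.

\bibitem{tian2025}
Y.~Tian et al.
\newblock Predictive inverse dynamics models are scalable learners for
robotic manipulation.
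\newblock In \emph{ICLR}, 2025.

\bibitem{vaart1998}
A.~W. van der Vaart.
\newblock \emph{Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\bibitem{ye2026}
S.~Ye, Y.~Ge, K.~Zheng, et al.
\newblock World action models are zero-shot policies.
\newblock arXiv:2602.15922, 2026.

\bibitem{yu2026}
Y.~Yu.
\newblock On the capability separation between world-model policy learning
and imitated world-action models.
\newblock arXiv:2608.22197, 2026.

\end{thebibliography}

\end{document}
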